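\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{cite}
\usepackage{enumerate}

\title{\LARGE \bf
A Short Proof of the Travel Time Bounds for SwarmBug1
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper concerns a swarm of $n$ agents, grouped in pairs, that must find its way by touch to a target among finitely many disjoint, unknown obstacles in the plane. Johansson and Markdahl proposed the algorithm SwarmBug1 for this task and bounded the arrival times of its first and last agents in terms of the obstacle perimeters. We give a short, self-contained proof of both bounds, with the same constants. It rests on one invariant: the pairs can be placed in a ring in which neighbors arrive at most $2\bar p/n$ time units apart, where $\bar p$ is the largest perimeter and the maximum speed is one. The original procedure asks the pairs to aim for equal spacing along a boundary but does not prescribe the motion. We let each pair head for its equally spaced position at full speed. The proof also covers any other motion that does not stretch a gap beyond $2\bar p/n$.
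\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Small robots have little memory and computing power to spare for navigation. Bug algorithms suit them, since these algorithms only combine motion toward the target with motion along walls. A swarm can run such an algorithm faster than a single robot, by exploring both sides of an obstacle at once and by posting agents near every possible exit. The analysis is harder, however. A large obstacle stretches the swarm out, so the leaders may pass several small obstacles before the last agents have left the large one. It is therefore useful to have a description of the swarm that stays valid however far it is stretched.

\subsection{Related work}

Lumelsky and Stepanov \cite{Lumelsky1986,Lumelsky1987} introduced Bug1, in which one agent circles each obstacle it meets and departs from the boundary point nearest to the target. Its path is no longer than the start--target distance plus $3/2$ times the total perimeter. Multi-robot versions of Bug1 were studied in \cite{Sarid2007}, with a competitive analysis, and in \cite{Kandathil2020}, where two robots explore while the others wait. More recent guarantees for swarm navigation, such as \cite{Tsunoda2024} and \cite{Rau2026}, concern other models.

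The algorithm SwarmBug1 and the bounds proved here are due to Johansson and Markdahl \cite[Theorem~2]{Johansson2023}. Theirs is the only earlier proof that we know of. It counts the pairs that reach the second obstacle per time period, describes a stop-and-go schedule for restoring equal spacing, and distinguishes whether the whole swarm has arrived when the exploration ends. Later obstacles are treated by analogy, and another count handles the last agent. The key observation in \cite{Johansson2023} is that the pairs approach a leave point from two sides and are then dealt out to two sides. Our invariant grew out of this observation.

We also borrow a folklore fact about the bottleneck traveling salesman problem. For sorted points on a line, the tour that goes out through every second point and returns through the others minimizes the longest step. This tour appears in the work of Supnick \cite{Supnick1957}. Its optimality holds because a cycle stays connected when a vertex is deleted, a standard tool for bottleneck tours \cite{Parker1984}. We include the two-sentence argument. Closed chains of robots with short links also occur in gathering problems \cite{Castenow2020}. There the chain is part of the model, whereas our ring exists only in the analysis.

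\subsection{Contributions}

The bounds in this paper are not new. What we add is the following:

\begin{itemize}
\item We derive both bounds of \cite[Theorem~2]{Johansson2023} from one invariant, by an argument that is the same at every obstacle. It does not count arrivals, does not need equal spacing ever to be reached, and has no separate case for a swarm that is incomplete when the exploration ends.

\item We make the spreading motion explicit and isolate the one property of it that the proof uses. The stop-and-go schedule sketched in \cite{Johansson2023}, read literally, lacks this property; see Remark~\ref{rem:stop}.
\end{itemize}

For completeness, we also prove the classical facts about the route of Bug1, which \cite{Johansson2023} cites, and the lower bound that SwarmBug1 matches as the swarm grows.

\section{SYSTEM MODEL}

We use the model of \cite{Johansson2023}. A swarm of $n$ point agents starts at a point $S$ in the plane and is to reach a point $T$. The scene has finitely many pairwise disjoint closed obstacles, each bounded by a simple closed curve of finite length. Agents may move along a boundary but may not enter the interior of an obstacle, and $T$ is reachable from $S$. The agents know their own positions and that of $T$, and they can communicate. They detect an obstacle when they touch it. Collisions between agents are ignored.

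We write $D=\|S-T\|$. Obstacle $i$ has perimeter $p_i$, and $\bar p=\max p_i$, with $\bar p=0$ for an empty scene. Covering a distance $x$ at full speed takes time $t(x)$, and in the proofs we choose units such that $t(x)=x$. The first and last agents arrive at $T$ at times $t_f$ and $t_l$, respectively.

\section{UNIVERSAL LOWER BOUND}

We first recall the benchmark against which SwarmBug1 is measured. The statement and the use of a thin rectangle are from \cite[Theorem~1]{Johansson2023}.

\begin{theorem}\label{thm:lower}
For every $\delta>0$, there is a scene with one obstacle in which every algorithm, with any number of agents, has
\begin{equation}\label{eq:lower}
t_f\geq t(D)+\tfrac12\sum t(p_i)-\delta.
\end{equation}
\end{theorem}

\begin{proof}
Take the obstacle $[-\ell,\ell]\times[0,\delta]$, with any $\ell>0$, and let $S=(0,0)$ and $T=(0,\delta)$. An agent must travel at least $\ell$ to clear the rectangle, $\delta$ to pass it, and $\ell$ to return. Hence $t_f\geq 2\ell+\delta=D+p_1/2-\delta$.
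\end{proof}

\section{SwarmBug1}

\subsection{Procedure of SwarmBug1}

The algorithm groups the agents in pairs, so $n=2m$ for an integer $m\geq1$. At each obstacle one pair, the \emph{explorers}, splits up, while every other pair moves as a unit. Obstacles are numbered in the order in which they are met.

\begin{algorithm}[SwarmBug1 \cite{Johansson2023}]\label{alg}
Set $L_0=S$ and $i=1$, and choose any pair as explorers.
\begin{enumerate}[Step 1:]
\item The explorers go straight from $L_{i-1}$ toward $T$, and the other pairs pursue them along shortest explored paths, all at full speed. If the explorers reach $T$, they stop and the others continue to $T$. Otherwise they touch another obstacle, at the hit point $H_i$, and Step~2 begins.

\item The explorers run around the obstacle in opposite directions at full speed. The other pairs continue to $H_i$ and, as they arrive, alternately follow one explorer and the other, still at full speed. Once all pairs have arrived, they aim for the equal spacing $2x/n$, where $x$ is the length of the arc explored so far. The step ends when the explorers meet.

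\item A boundary point nearest to $T$ is chosen as the leave point $L_i$. All pairs head for it at full speed along shortest explored paths, and a pair with the shortest way becomes the new explorers. When this pair arrives, increase $i$ by one and return to Step~1.
\end{enumerate}
\end{algorithm}

As in \cite{Johansson2023}, arrival at $T$ is registered in Step~1. If $T$ lies on a boundary, the last segment may have length zero.

It remains to say how the pairs aim for equal spacing. Number them $0,1,\dots,m-1$ in order of arrival at $H_i$, with the explorers as pair $0$. The odd pairs follow one explorer and the even pairs follow the other. They therefore line up on the explored arc in the order
\begin{equation}\label{eq:order}
0,\,1,\,3,\,5,\,\dots,\,6,\,4,\,2,\,0,
\end{equation}
where the two zeros stand for the two explorers. Mark $m+1$ equally spaced \emph{slots} on this arc, including its ends, and assign them in the order \eqref{eq:order}. The explorers are always in their slots. Once all pairs have arrived, every other pair moves along the arc toward its slot at full speed, and stays with the slot after reaching it. This is possible because no slot moves faster than the explorers.

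\subsection{Upper bounds of SwarmBug1}

The route is that of Bug1, and the following facts about it go back to \cite{Lumelsky1986,Lumelsky1987}.

\begin{proposition}\label{prop:route}
The explorers reach $T$ after meeting some number $N$ of obstacles, each once. With $H_{N+1}=T$, the segments $L_{i-1}H_i$ have total length at most $D$. The segments and the explored boundaries form a chain, joined only at the hit and leave points.
\end{proposition}

\begin{proof}
The segment $L_iT$ meets boundary $i$ only at $L_i$, and $T$ is not inside obstacle $i$, so this obstacle does not block the departure. The distance to $T$ falls at unit rate along each segment, and $\|L_i-T\|\leq\|H_i-T\|$. Hence the segments do not cross, and their total length is at most $D$. Beyond $L_i$ they are closer to $T$ than all of boundary $i$, and before $H_i$ they avoid that boundary by the definition of $H_i$. This gives the chain. In particular, none of the finitely many obstacles is met twice, so the procedure ends at $T$.
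\end{proof}

Thus every pair passes through $H_1,L_1,H_2,\dots$ in turn, and a pair that lags behind does so at full speed along a shortest explored path, wherever the explorers are. By an arrival at $L_i$ we mean one that takes place once the explorers of obstacle $i$ have met.

\begin{theorem}\label{thm:main}
Let $n=2m$ agents run Algorithm~\ref{alg}, spreading out as described above. Then the first agent arrives at time
\begin{equation}\label{eq:first}
t_f\leq t(D)+\tfrac12\sum\Big[t(p_i)+t\big(\min(2\bar p/n,\,p_i)\big)\Big],
\end{equation}
and the last agent arrives at time
\begin{equation}\label{eq:last}
t_l\leq t_f+\tfrac12 t(\bar p).
\end{equation}
\end{theorem}

\begin{proof}
Put $g=2\bar p/n$. A \emph{ring} at a point is a cyclic ordering of the $m$ pairs in which neighbors arrive at that point at most $g$ time units apart. There is a ring at $L_0=S$. A ring at $L_{i-1}$ is also a ring at $H_i$, since the segment takes every pair the same time. Given a ring at $H_i$, $i\leq N$, we construct one at $L_i$.

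Let $\tau_0\leq\dots\leq\tau_{m-1}$ be the arrival times at $H_i$, and join consecutive entries of \eqref{eq:order} by \emph{links}. If $k<l$ are linked, at most one number lies between them, and deleting that pair leaves the given ring connected. So some pair numbered at most $k$ has a ring neighbor numbered at least $l$, whence
\begin{equation}\label{eq:link}
\tau_l-\tau_k\leq g.
\end{equation}

Picture the pairs that are still on their way as moving on a single road that ends at $H_i$, each at its remaining distance. The road and the tracks of the two explorers form a tree with three branches. Regard each link as the path between its ends in this tree.

\emph{No link gets longer than $g$ during Step~2.} Until the last pair reaches $H_i$, the rear end of each link follows the track of the front end at full speed, so the length is that in \eqref{eq:link}. (Just one link has ends bound for different sides, and its rear end is the last pair.) Afterwards, a link longer than $2x/n$ does not fit between its two slots. An end at which it sticks out is running inward at full speed, so the link cannot grow. Since $2x/n\leq g$, the claim follows.

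When the explorers meet, at time $\tau_0+p_i/2$, the links close up into a cycle through all pairs. By the triangle inequality, the distances of linked pairs to $L_i$, along the road and the boundary, differ by at most $g$. This cycle is therefore a ring at $L_i$, which completes the induction.

At the same moment the links cover the boundary, because they connect the two explorers in the tree. Hence $L_i$ is within $g/2$ of some pair. It is also within $p_i/2$ of the explorers. The first arrival at $L_i$ thus comes at most $\frac12[p_i+\min(g,p_i)]$ after the first arrival at $H_i$. Summing over $i$ and adding at most $D$ for the segments gives \eqref{eq:first}.

Finally, any two pairs are at most $m/2$ steps apart in the ring at $T=H_{N+1}$. Hence $t_l-t_f\leq mg/2=\bar p/2$, which is \eqref{eq:last}.
\end{proof}

\begin{remark}\label{rem:other}
The slots are used only to show that spreading stretches no link beyond $2\bar p/n$. Theorem~\ref{thm:main} therefore holds for every spreading motion with this property. It even suffices that, whenever spreading has begun, consecutive pairs on the boundary are at most $2\bar p/n$ apart when the explorers meet, since we can then link them in their order along the boundary. This includes every motion that attains equal spacing by that time.
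\end{remark}

\begin{remark}\label{rem:stop}
The proof in \cite{Johansson2023} suggests, as an example for the second obstacle, that each follower wait until the pair ahead is moving and is $2p_1/n$ away. Read literally, this does not control the gap across $H_2$. Take $n=6$ and $p_1=p_2=\bar p=3$, with $L_1$ midway between two pairs. Measured from the first arrival, the pairs reach $H_2$ at times $0$, $0$, and $1$. Pair $1$ then waits at distance $1$ from $H_2$ until the explorers meet at time $3/2$, while pair $2$ advances to distance $1/2$ on the other side. Their gap is $3/2$, although $2\bar p/n=1$. With slots, pair $1$ walks back to distance $1/2$, and all gaps equal $1$.
\end{remark}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, if the swarm meets $N$ obstacles, then
\begin{equation*}
t_f\leq t(D)+\tfrac12\sum t(p_i)+\frac{N}{n}\,t(\bar p).
\end{equation*}
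\end{corollary}

\begin{proof}
Only the $N$ obstacles that are met contribute in the proof of \eqref{eq:first}, and each contributes at most $p_i/2+\bar p/n$.
\end{proof}

\begin{remark}
For a fixed scene, the last term in Corollary~\ref{cor} vanishes as $n\to\infty$, and what remains is the right-hand side of \eqref{eq:lower} with $\delta\to0$. This recovers the asymptotic worst-case optimality of SwarmBug1 in the sense of \cite{Johansson2023}.
\end{remark}

\section{CONCLUSIONS}

We proved the two travel time bounds of Johansson and Markdahl for SwarmBug1, with the spreading motion made explicit, by carrying a ring of pairs from one obstacle to the next. The links are short and cover each boundary, so some pair is always near the leave point. The ring has only $n/2$ links, so the last pair is never far behind the first. Like the original result, the argument assumes point agents and instantaneous communication. Whether a similar invariant can accommodate collision avoidance or a limited communication range is left for future work.

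\end{document}
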